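# Dimension-Free Variance Reduction for Distributed Zeroth-Order Optimization under a Shared Curvature Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeroth-order (ZO) methods can save function queries in two ways. Variance reduction lowers the accuracy dependence from $\epsilon^{-4}$ to $\epsilon^{-3}$, and a small Hessian trace removes the dependence on the dimension $d$. We show that one method can obtain both savings. Suppose that $N$ agents hold nonnegative, possibly non-convex losses whose Hessians all lie between $-H$ and $H$, for one unknown matrix $H$ of trace at most $\tau$. If the initial average loss is at most $\Delta$ and $\epsilon^2\le\tau\Delta$, then $O((\tau\Delta)^{3/2}\epsilon^{-3})$ exact function values suffice to find an $\epsilon$-stationary point with probability $2/3$. This bound is independent of $d$ and $N$ and needs no bound on the differences between local gradients. More generally, for small $\epsilon$ and $d\ge\tau\Delta/\epsilon^2$, we determine the minimax total number of queries up to universal constants, for every network size and heterogeneity level. The lower bound already holds for convex losses.

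## I. Introduction

In distributed optimization, $N$ agents cooperate to solve

$$\min_{x\in\mathbb R^d}F(x)=\frac1N\sum_{i=1}^Nf_i(x),\tag{1}$$

where only agent $i$ can evaluate $f_i$. When gradients are available, gradient tracking corrects for the differences between the local losses [2]. When only function values are available, these differences also create noise. A local gradient need not vanish at a stationary point of $F$, so its estimate along a random direction remains noisy there.

Existing remedies pay a factor of $d$. Tang *et al.* [3] track full coordinate estimates, and Mu *et al.* [4] spread their cost over many iterations. Su, Tong and Sun [1] combine Rademacher perturbations, momentum and tracking so that an iteration takes two queries per agent. Their theorem requires a momentum factor with $1-\beta\le N/(16d)$ and a step size proportional to $1-\beta$, so the dimension reappears in the iteration count. For finite sums, recursive variance reduction needs $O(d\epsilon^{-3})$ queries [5], [6]. Xia and Yuan [8] proved that a factor of $d$ is necessary for general smooth functions in high dimension.

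The application that motivates [1], fine-tuning language models, works with far fewer than $d$ queries. The usual explanation is that the Hessian is bounded by a matrix of small trace, which then replaces the dimension in the analysis of the two-point method [9]–[11]. For a single function with trace bound $\tau$ and initial gap $\Delta$, Peng, Tang and Jia [12] showed that $\Theta(\tau\Delta/\epsilon^2)$ queries are optimal in high dimension. With many heterogeneous agents, each directional derivative must be averaged over about $\epsilon^{-2}$ of them, and the cost becomes $\epsilon^{-4}$. Variance reduction helps in fine-tuning experiments [7], but we know of no earlier $\epsilon^{-3}$ guarantee under a trace bound that is free of $d$.

This leaves the question behind [1]: can heterogeneity noise be reduced without paying for the dimension anywhere? The difficulty is that the curvature matrix is unknown, and measuring even one gradient takes $d$ queries.

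We answer the question for losses that share a curvature bound. Let $L$ bound the norm of the curvature matrix, let $B\ge\Delta$ bound the initial average of the nonnegative losses, and let $\zeta\in[0,\infty]$ be the heterogeneity level of [1]. Define

$$K=\frac{\tau\Delta}{\epsilon^2},\qquad R=\frac{\sqrt{\tau B}}{\epsilon},\qquad m=\min\Big\{N,\;1+\frac{\zeta^2}{\epsilon^2},\;\frac{LB}{\epsilon^2}\Big\}.\tag{2}$$

The contributions are as follows.

1. We give a method, Zeroth-Order Learned-Subspace Tracking (ZO-LST), that uses $O(KR+R^2)$ queries whenever $\epsilon^2\le L\Delta$. It does not know the curvature matrix. The guarantee holds under mean-square conditions weaker than those in the abstract.

2. We prove that, for $\epsilon^2\le c_0L\Delta$ with a universal $c_0>0$ and for $d\ge K$, the minimax total number of queries is
$$\Theta\big(\min\{Km,\;KR+R^2\}\big).\tag{3}$$
No logarithmic factors are hidden. In particular, when $B=\Delta$, arbitrarily many heterogeneous agents cost at most $O(\sqrt K)$ times as much as one agent.

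3. We show that both structural hypotheses matter. If the curvature matrix may depend on the agent, or if the local losses have no common lower bound, order $\epsilon^{-4}$ queries can be necessary.

Several ingredients come from earlier work. A finite pool of shared random directions appears in [13], fixed-length random steps in [14], and the recursive estimator in [5], [15]. Learning a distribution for the probes goes back at least to [18]. Our learning rule combines the potential function of full-matrix AdaGrad [16] with sampling in the spirit of [17]. The lower bound uses the rotational-symmetry argument of [12] and spreads one signal over many components, as in [19]. The new ingredient is a tracker that measures only $O(R)$ vectors along all pool directions and leaves the unlearned part of every other vector to be sampled on demand.

Section II states the problem and the algorithm. Section III proves the upper bounds, Section IV proves the lower bound, and Section V concludes.

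## II. Problem and Algorithm

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_2$ for the spectral norm. For $A\succeq0$, let $\|w\|_A^2=w^\top Aw$. For the matrix $H$ below, the dual norm is

$$\|v\|_*=\sup\{\langle v,w\rangle:\|w\|_H\le1\}\in[0,\infty].$$

A Rademacher vector is uniform on $\{-1,1\}^d$, the vectors $e_j$ form the standard basis, and $\operatorname{sgn}(0)=1$. The letters $c,C$ and the constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are universal.

### B. Problem Formulation

A query selects an agent $i$ and a point $x$ and returns $f_i(x)$ exactly. An algorithm may be randomized and adaptive. It must return $\hat x$ with $\|\nabla F(\hat x)\|\le\epsilon$ with probability at least $2/3$. Its cost is the worst-case total number of queries. Communication is not charged, so the results apply to every connected graph.

**Assumption 1.** The $f_i$ are differentiable. For some $H\succeq0$ with $\|H\|_2\le L$ and $\operatorname{tr}H\le\tau$, where $L\le\tau$,

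$$\frac1N\sum_i\|\nabla f_i(x)-\nabla f_i(x')\|_*^2\le\|x-x'\|_H^2\qquad\text{for all }x,x'.$$

**Assumption 2.** With $F^\star=\inf F$, we have $F(0)-F^\star\le\Delta$. For some $B\ge\Delta$,

$$\frac1N\sum_i\|\nabla f_i(x)\|_*^2\le2B+2(F(x)-F^\star)\qquad\text{for all }x.\tag{4}$$

**Assumption 3.** For some $\zeta\in[0,\infty]$ and all $x$, we have $\frac1N\sum_i\|\nabla f_i(x)-\nabla F(x)\|^2\le\zeta^2$.

The algorithm knows the scalar parameters but not $H$. Throughout, $\epsilon^2\le L\Delta$, so $K,R,m\ge1$.

**Remark 1.** Assumption 3 is empty when $\zeta=\infty$, and ZO-LST does not use it. By Lemma 1, Assumption 1 and (4) hold for $C^2$ losses with

$$-H\preceq\nabla^2f_i(x)\preceq H,\qquad f_i\ge0,\qquad F(0)\le B.\tag{5}$$

For such losses one can always take $\Delta=B$.

### C. Algorithm Description

We use the following parameters, whose constants are not optimized:

$$a=\frac{\epsilon}{100},\qquad h=\frac{a}{20\tau},\qquad T=\Big\lceil\frac{\Delta}{ha}\Big\rceil,\qquad n=\Big\lceil\frac{12800\,\tau\Delta}{a^2}\Big\rceil,\qquad q=\Big\lceil\frac{\sqrt{\tau B}}{a}\Big\rceil,$$

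$$b=10^6q,\qquad\kappa=41\tau,\qquad V=\Big\lceil\frac Tq\Big\rceil\frac{43a^2}{10^6\tau},\qquad\theta=\frac{n\kappa V}{b^2}.$$

Thus $T,n=O(K)$ and $q,b=O(R)$. The perturbation radius $\mu$ is fixed in the proof of Theorem 1.

*1) Rademacher Pool and Sign Steps:* The agents share independent Rademacher vectors $u_1,\dots,u_n$, which form the columns of $U\in\mathbb R^{d\times n}$. Define $G_i(x)\in\mathbb R^n$ by

$$[G_i(x)]_j=\frac{f_i(x+\mu u_j)-f_i(x)}{\mu}.$$

These vectors are rarely computed. They are accessed through *probes*. The probe of $G_i(x)$ along $w\ne0$ is

$$\frac{\|w\|}{\mu}\Big(f_i\big(x+\mu Uw/\|w\|\big)-f_i(x)\Big),\tag{6}$$

and the probe along $0$ is $0$. This approximates $\langle G_i(x),w\rangle$ and is exact for $w=e_j$.

An *item* is a multiple of $G_i(x)$ or of $G_i(x)-G_i(x')$. Only its description is stored. Probes extend to items by linearity and cost at most four queries each.

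**Algorithm 1: ZO-LST**

1. Draw the pool. Set $x_0=0$ and $W=I_n$.
2. For $t=0,\dots,T-1$:
   - If $q$ divides $t$, call Clear. Then, for $qb$ independent uniform agents $i$, call Insert$\big(G_i(x_t)/(qb)\big)$.
   - Otherwise, for $b$ independent uniform agents $i$, call Insert$\big((G_i(x_t)-G_i(x_{t-1}))/b\big)$.
   - Draw $j_t$ uniformly from $\{1,\dots,n\}$ and $\delta_t$ uniformly from $[-a,a]$.
   - Set $s_t=\text{Read}(j_t)+\delta_t$ and $x_{t+1}=x_t-h\operatorname{sgn}(s_t)u_{j_t}$.
3. Return a uniformly chosen iterate among $x_0,\dots,x_{T-1}$.

The run stops and returns $0$ if it is about to learn more than $20b$ items.

*2) Tracking with a Learned Subspace:* The tracker estimates coordinates of the sum of the items in a list $\mathcal L$. It stores a vector $y\in\mathbb R^n$ and the matrix $W$. The learned subspace is $S=\operatorname{range}(W-I)$.

**Algorithm 2: The tracker**

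**Clear.** Empty $\mathcal L$ and set $y=0$. Keep $W$.

**Insert$(v)$.**

1. Draw independent $\xi_1,\xi_2\sim\mathcal N(0,I_n)$. Let $X_1,X_2$ be the probes of $v$ along $W^{-1/4}\xi_1$ and $W^{-1/4}\xi_2$.
2. With probability $1-\exp(-(X_1^2+X_2^2)/(2\theta))$, *learn* $v$. That is, probe all $n$ coordinates, set $\hat v=v$ and $\Pi=0$, and, if $v\neq0$, update
$$W\leftarrow W+\frac{vv^\top}{v^\top W^{-1/2}v}.$$
3. Otherwise, let $(o_l)$ be an orthonormal eigenbasis of $W$ on $S$, with eigenvalues $\omega_l^2$, where $\omega_l\ge1$. Put $Z=\sum_l\omega_l$. Draw $l$ with probability $\omega_l/Z$, let $X$ be the probe of $v$ along $o_l$, and set $\hat v=(Z/\omega_l)Xo_l$. If $S=\{0\}$, set $\hat v=0$. Let $\Pi$ be the orthogonal projector onto $S^\perp$.
4. Add $\hat v$ to $y$ and append $(v,\Pi)$ to $\mathcal L$.

**Read$(j)$.** Draw $b$ independent uniform entries $(v,\Pi)$ of $\mathcal L$, and probe each $v$ along its $\Pi e_j$. Return $y_j$ plus $|\mathcal L|/b$ times the sum of these probes.

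Each item is thus split into two parts. The part $(I-\Pi)v$ is estimated once and added to $y$. The part $\Pi v$ is sampled afresh at each Read. Since every item keeps its own projector, nothing has to be recomputed when $S$ grows.

Any agent can run the tracker. Every query point has the form $Uz$ with $z\in\mathbb R^n$. With shared randomness for the pool, neither the tracker's storage nor the number of scalars sent depends on $d$.

## III. Theoretical Analysis

Lemma 1 collects the geometric consequences of the assumptions, and Lemma 2 shows that the pool detects large gradients. Lemmas 3 and 4 bound the learning cost and the error of the tracker. Lemma 5 analyzes the sign steps. Theorem 1 combines these estimates.

### A. Preliminaries

**Lemma 1.** (i) Under Assumption 1, with $F^\star>-\infty$, the following hold for all $x,w,v$:

$$F(x+w)\le F(x)+\langle\nabla F(x),w\rangle+\tfrac12\|w\|_H^2,\tag{7}$$

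$$|f_i(x+w)-f_i(x)-\langle\nabla f_i(x),w\rangle|\le\tfrac12\sqrt N\,\|w\|_H^2,\tag{8}$$

$$\|\nabla F(x)\|_*^2\le2(F(x)-F^\star),\qquad\|v\|^2\le L\|v\|_*^2.\tag{9}$$

(ii) Condition (5) implies the inequality of Assumption 1 and (4).

*Proof.* (i) By convexity of $\|\cdot\|_*^2$, Assumption 1 gives $\|\nabla F(x)-\nabla F(x')\|_*\le\|x-x'\|_H$. Keeping one term of the sum gives the same bound for $f_i$ with a factor $\sqrt N$. Integration along a segment yields (7) and (8).

By (7), the quadratic $t\mapsto F(x)-F^\star+t\langle\nabla F(x),w\rangle+t^2\|w\|_H^2/2$ is nonnegative. Its discriminant gives the first part of (9). The second follows from $\|v\|^2\le\|v\|_*\|v\|_H$ when $\|v\|_*<\infty$.

(ii) If $D$ is symmetric and $-H\preceq D\preceq H$, then

$$4s^\top Dw=(s+w)^\top D(s+w)-(s-w)^\top D(s-w)\le2\|s\|_H^2+2\|w\|_H^2.$$

Replacing $(s,w)$ by $(ts,w/t)$ and optimizing over $t>0$ gives $s^\top Dw\le\|s\|_H\|w\|_H$. Taking $D$ to be the average Hessian of $f_i$ along a segment proves Assumption 1. The discriminant argument applied to $f_i\ge0$ gives $\|\nabla f_i(x)\|_*^2\le2f_i(x)$. Averaging and using $F^\star\le B$ proves (4). ∎

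Call a distribution of directions $u$ *admissible* if $\mathbb E\|u\|_H^2\le40\tau$ and, for every $x$,

$$\mathbb E|\langle\nabla F(x),u\rangle|\ge\tfrac12\|\nabla F(x)\|-a\sqrt{(F(x)-F^\star)/\Delta}.\tag{10}$$

**Lemma 2.** Under Assumptions 1 and 2, the Rademacher distribution is admissible. With probability at least $0.95$, so is the uniform distribution on the pool.

*Proof.* For a Rademacher vector, $\mathbb E\|u\|_H^2=\operatorname{tr}H$. Also $\mathbb E\langle g,u\rangle^2=\|g\|^2$ and $\mathbb E\langle g,u\rangle^4\le3\|g\|^4$. Hölder's inequality then gives $\mathbb E|\langle g,u\rangle|\ge\|g\|/\sqrt3$, which proves the first claim.

For the pool, define the nonnegative random variable

$$Y=\sup_{\|g\|_*\le1}\Big(\mathbb E|\langle g,u\rangle|-\frac1n\sum_j|\langle g,u_j\rangle|\Big).$$

Let $\sigma_j$ be independent signs. Symmetrization and the contraction inequality for the 1-Lipschitz function $|\cdot|$ [20] give

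$$\mathbb EY\le\frac2n\mathbb E\sup_{\|g\|_*\le1}\sum_j\sigma_j\langle g,u_j\rangle\le\frac2n\mathbb E\Big\|\sum_j\sigma_ju_j\Big\|_H\le2\sqrt{\tau/n}.$$

By Markov's inequality, both $Y\le80\sqrt{\tau/n}$ and $\frac1n\sum_j\|u_j\|_H^2\le40\tau$ hold with probability at least $0.95$. By homogeneity,

$$\frac1n\sum_j|\langle\nabla F(x),u_j\rangle|\ge\tfrac12\|\nabla F(x)\|-Y\|\nabla F(x)\|_*.$$

Inequality (9) and the choice of $n$ now give (10). ∎

### B. Tracking Error Bounds

In this subsection, probes return exact inner products. The order of the calls to Clear, Insert and Read is fixed, but each item $v_\alpha$ may depend on the whole past.

We assume that there is a fixed matrix $A\succeq0$, and there are numbers $\nu_\alpha\ge0$ determined when the items arrive, such that

$$\operatorname{tr}A\le n\kappa,\qquad\langle v_\alpha,w\rangle\le\nu_\alpha\|w\|_A\ \text{ for all }w,\qquad\mathbb E\sum_\alpha\nu_\alpha^2\le V.\tag{11}$$

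The tracker knows neither $A$ nor the $\nu_\alpha$.

Let $\rho_\alpha^2=v_\alpha^\top W^{-1/2}v_\alpha/\theta$, using the matrix $W$ at the arrival of $v_\alpha$. Given the past and the item, $X_1$ and $X_2$ are independent centered Gaussians of variance $\theta\rho_\alpha^2$. The conditional probability $p_\alpha$ of learning the item therefore satisfies

$$p_\alpha=\frac{\rho_\alpha^2}{1+\rho_\alpha^2},\qquad\text{so}\qquad p_\alpha\le\rho_\alpha^2\quad\text{and}\quad(1-p_\alpha)\rho_\alpha^2=p_\alpha.\tag{12}$$

**Lemma 3.** Under (11), the total number $J$ of learned items satisfies $\mathbb EJ^2\le8b^2$. Moreover, after $k$ items have been learned, $Z\le3k/2$.

*Proof.* Let $\Psi=\operatorname{tr}W^{1/2}-n$. An update has the form $W'=W+zz^\top$, where $z=v_\alpha/(\sqrt\theta\rho_\alpha)$ and $z^\top W^{-1/2}z=1$.

Since $W\succeq I$, we have $z^\top W^{-1}z\le1$, and hence $W'\preceq2W$. Operator monotonicity of the square root gives $W'^{-1/2}\succeq(2W)^{-1/2}$. The function $W\mapsto\operatorname{tr}W^{1/2}$ is concave with gradient $W^{-1/2}/2$, so

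$$\frac1{\sqrt8}\le\tfrac12z^\top W'^{-1/2}z\le\Psi'-\Psi\le\tfrac12z^\top W^{-1/2}z=\frac12.$$

After $k$ updates we thus have $k/\sqrt8\le\Psi\le k/2$. Since $Z=\Psi+\dim S$ and $\dim S\le k$, the second claim follows.

At the end, let $D$ be the matrix whose columns are the $J$ update vectors $z_\alpha$, so that $W=I+DD^\top$. The inequality $\sqrt{1+t}-1\le\sqrt t$ gives $\Psi\le\operatorname{tr}(DD^\top)^{1/2}$.

By the singular value decomposition, this trace equals $\operatorname{tr}(O^\top D)$ for a matrix $O$ with $OO^\top\preceq I$. The columns $w_\alpha$ of $O$ satisfy $\sum_\alpha\|w_\alpha\|_A^2\le\operatorname{tr}A$. By (11) and Cauchy–Schwarz,

$$\frac{J^2}{8}\le\Big(\sum_{\alpha\text{ learned}}\langle z_\alpha,w_\alpha\rangle\Big)^2\le n\kappa\sum_{\alpha\text{ learned}}\frac{\nu_\alpha^2}{\theta\rho_\alpha^2}.$$

Since $p_\alpha\le\rho_\alpha^2$, the expectation of the right side is at most $n\kappa V/\theta=b^2$. ∎

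The last identity in (12) now lets us charge the estimation errors to the number of learned items.

**Lemma 4.** Suppose that (11) holds, that $|\mathcal L|\le b^2$ at all times, and that each item is in the list during at most $q'$ calls to Read. Let each call use a fresh uniform index $j_t$, and let $\Sigma_t$ be the sum of the listed items at that call. Then

$$\sum_t\mathbb E\big(\operatorname{Read}(j_t)-[\Sigma_t]_{j_t}\big)^2\le9q'\kappa V.$$

*Proof.* Put $\eta_\alpha=\hat v_\alpha-(I-\Pi_\alpha)v_\alpha$. For a learned item, $\eta_\alpha=0$ and $\Pi_\alpha v_\alpha=0$.

Consider an item that is not learned. Since $W$ is the identity on $S^\perp$,

$$\theta\rho_\alpha^2=\sum_l\frac{\langle v_\alpha,o_l\rangle^2}{\omega_l}+\|\Pi_\alpha v_\alpha\|^2.\tag{13}$$

Over the draw of $l$, the vector $\hat v_\alpha$ has mean $(I-\Pi_\alpha)v_\alpha$ and second moment $Z\sum_l\langle v_\alpha,o_l\rangle^2/\omega_l\le Z\theta\rho_\alpha^2$. In particular, the $\eta_\alpha$ are martingale differences.

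Let $J_\alpha$ count the items learned before $\alpha$. By (12) and Lemma 3,

$$\mathbb E\sum_\alpha\|\eta_\alpha\|^2\le\frac{3\theta}2\,\mathbb E\sum_\alpha J_\alpha p_\alpha=\frac{3\theta}2\,\mathbb E\frac{J(J-1)}2\le6\theta b^2.\tag{14}$$

Similarly, (12) and (13) give

$$\mathbb E\sum_\alpha\|\Pi_\alpha v_\alpha\|^2\le\theta\,\mathbb E\sum_\alpha p_\alpha=\theta\,\mathbb EJ\le3\theta b.\tag{15}$$

The error of Read$(j)$ is $[\sum_{\alpha\in\mathcal L}\eta_\alpha]_j$ plus a sampling error. Given the past and $j$, the sampling error has mean zero and variance at most

$$\frac{|\mathcal L|}b\sum_{\alpha\in\mathcal L}[\Pi_\alpha v_\alpha]_j^2\le b\sum_{\alpha\in\mathcal L}[\Pi_\alpha v_\alpha]_j^2.$$

Average over $j$ and use the orthogonality of martingale differences. The mean squared error of one call is then at most

$$\frac1n\sum_{\alpha\in\mathcal L}\mathbb E\big(\|\eta_\alpha\|^2+b\|\Pi_\alpha v_\alpha\|^2\big).$$

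By (14) and (15), the sum over all calls is at most $9q'\theta b^2/n=9q'\kappa V$. ∎

**Remark 2.** Learning the geometry of the whole pool in this way could take $n^2=\Theta(K^2)$ probes, which is again of order $\epsilon^{-4}$. The tracker learns only $O(b)$ directions. By (15), what remains is small enough to be estimated with $b$ probes per step.

### C. Global Convergence Rate

**Lemma 5.** Let Assumptions 1 and 2 hold. Let $x_0=0$ and $x_{t+1}=x_t-h\operatorname{sgn}(s_t)w_t$, where $w_t$ is drawn from an admissible distribution independently of the past. Put $D_t=\langle\nabla F(x_t),w_t\rangle$. Suppose that, for each $t<T$, the condition

$$\mathbb EF(x_r)-F^\star\le7\Delta\quad\text{for all }r\le t\tag{16}$$

implies

$$\sum_{r\le t}\mathbb E|s_r-D_r|\le Ta.\tag{17}$$

Then (16) holds for $t=T$, and $\frac1T\sum_{t<T}\mathbb E\|\nabla F(x_t)\|\le14a$.

*Proof.* For real $s$ and $D$, we have $\operatorname{sgn}(s)D\ge|D|-2|s-D|$. Also $\frac12h^2\mathbb E\|w_t\|_H^2\le20\tau h^2=ha$. Hence (7) gives

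$$\mathbb EF(x_{t+1})\le\mathbb EF(x_t)-h\mathbb E|D_t|+2h\mathbb E|s_t-D_t|+ha.\tag{18}$$

Since $ha\le\Delta$, we have $\Delta\le Tha\le2\Delta$.

Condition (16) holds at $t=0$. If it holds at $t$, summing (18) and using (17) gives $\mathbb EF(x_{t+1})-F^\star\le\Delta+3Tha\le7\Delta$. This proves (16) by induction.

Summing (18) over all steps now gives $\frac1T\sum_t\mathbb E|D_t|\le4a$. By (10) and Jensen's inequality, the average expected gradient norm is at most $2(4+\sqrt7)a\le14a$. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\epsilon^2\le L\Delta$.

(i) For a radius $\mu$ that depends only on $N,\tau,\Delta,B,\epsilon$, ZO-LST returns an $\epsilon$-stationary point with probability at least $2/3$. Its number of queries is

$$O(KR+R^2)=O\Big(\frac{\tau\Delta\sqrt{\tau B}}{\epsilon^3}+\frac{\tau B}{\epsilon^2}\Big).$$

(ii) If Assumption 3 also holds, sign steps with plain averaging achieve the same guarantee with $O(Km)$ queries.

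*Proof.* (i) Fix an admissible pool. Set $A=U^\top HU+\tau I$, so that $\operatorname{tr}A\le n\kappa$. Let $\gamma=\mu\sqrt N\,n^{3/2}\kappa$, and require $\gamma\le a/4$.

By (8), a forward difference along $Uw$ with $\|w\|=1$ has error at most $\gamma/(2\sqrt n)$. Therefore

$$\|G_i(x)-U^\top\nabla f_i(x)\|\le\gamma/2,\tag{19}$$

and the probe (6) is within $\gamma\|w\|$ of $\langle G_i(x),w\rangle$.

We first analyze the *ideal run*, which uses exact inner products with the items and has no limit on learning. To apply Lemma 5, assume (16) for some $t$ and consider the run through step $t$.

*Step 1: Verification of (11).* By (19), for an item $G_i(x_r)/(qb)$ we may take

$$\nu_\alpha=\frac{\|\nabla f_i(x_r)\|_*+\gamma/\sqrt\tau}{qb}.$$

By (4) and (16), $\mathbb E\|\nabla f_i(x_r)\|_*^2\le16B$. Since $a^2/\tau\le B$, this gives $\mathbb E\nu_\alpha^2\le34B/(qb)^2$.

For a difference item we may take

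$$\nu_\alpha=\frac{\|\nabla f_i(x_r)-\nabla f_i(x_{r-1})\|_*+2\gamma/\sqrt\tau}{b}.$$

Assumption 1 and $\mathbb E\|x_r-x_{r-1}\|_H^2\le40\tau h^2$ give $\mathbb E\nu_\alpha^2\le9a^2/(\tau b^2)$.

Since $B\le q^2a^2/\tau$, the items inserted between two calls to Clear contribute at most

$$\frac{34B}{qb}+\frac{9qa^2}{\tau b}\le\frac{43a^2}{10^6\tau}$$

to $\mathbb E\sum_\alpha\nu_\alpha^2$. There are at most $\lceil T/q\rceil$ such periods, so (11) holds.

*Step 2: Verification of (17).* The list has at most $2qb\le b^2$ entries. Each item is present for at most $q'=\min\{q,T\}$ calls to Read. Since $q'\lceil T/q\rceil\le2T$,

$$q'\kappa V\le\frac{2\cdot41\cdot43}{10^6}\,Ta^2\le\frac{Ta^2}{256}.$$

Write $\bar G=\frac1N\sum_iG_i$. We split $s_r-D_r$ into four terms and sum their expected absolute values over $r\le t$.

- The tracking error $\operatorname{Read}(j_r)-[\Sigma_r]_{j_r}$ contributes at most $3Ta/16$, by Lemma 4 and Cauchy–Schwarz.
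- The conditional means of the listed items telescope to $\bar G(x_r)$. Thus $\Sigma_r-\bar G(x_r)$ is a sum of martingale differences. By (11), $\|v_\alpha\|^2\le n\kappa\nu_\alpha^2$, so $\sum_r\mathbb E[\Sigma_r-\bar G(x_r)]_{j_r}^2\le q'\kappa V$. This term contributes at most $Ta/16$.
- The bias $[\bar G(x_r)]_{j_r}-D_r$ contributes at most $Ta/4$, by (19).
- The added variable $\delta_r$ contributes at most $Ta/2$.

The total is at most $Ta$, which proves (17).

By Lemma 5 and Markov's inequality, the ideal output has gradient norm above $\epsilon$ with probability at most $0.14$. Lemma 5 also shows that Step 1 applies to the whole run. Hence Lemma 3 gives $\Pr(J>20b)\le0.02$.

*Step 3: Finite differences.* The number of items is at most $I_0=(2T+q)b$. Couple the actual and ideal runs by using the same random draws, including one uniform variable for each learning decision. While all learning decisions and signs agree, the runs have the same iterates, items and matrices $W$, because coordinate probes are exact.

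A probe of an item along $w$ has error at most $2\gamma\|w\|$. The map $X\mapsto\exp(-\|X\|^2/(2\theta))$ is $\theta^{-1/2}$-Lipschitz, and $W\succeq I$. Each learning decision therefore differs with probability at most $2\gamma\sqrt{2n/\theta}$.

Since $Z/\omega_l\le3I_0/2$ and $|\mathcal L|\le I_0$, the two values of Read differ by at most $5I_0^2\gamma$. Because $\delta_t$ is uniform on $[-a,a]$, each sign differs with probability at most $5I_0^2\gamma/(2a)$. Choose $\mu$ small enough that $\gamma\le a/4$ and

$$2I_0\gamma\sqrt{2n/\theta}+\frac{5TI_0^2\gamma}{2a}\le0.05.$$

Including the event that the pool is not admissible, the total failure probability is at most $0.05+0.14+0.02+0.05<1/3$.

*Step 4: Query count.* An insertion uses at most three probes apart from learning. A Read uses $b$ probes, and learning uses at most $20bn$ probes in total. The number of queries is at most

$$4(3I_0+Tb+20bn)=O(KR+R^2).$$

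(ii) Use fresh Rademacher directions $w_t$ in Lemma 5. Let $s_t$ be the average of the forward differences along $w_t$ at

$$b'=1+\big\lceil4\min\{\zeta^2,16LB\}/a^2\big\rceil$$

independent uniform agents. If $b'\ge N$, use each agent once instead.

Under (16), Assumption 3, (4) and (9) bound the variance of one exact directional derivative by $\min\{\zeta^2,16LB\}$. The expected absolute sampling error is therefore at most $a/2$. By (8), the choice $\mu=a/(\sqrt N\tau)$ adds at most $a/2$. Thus (17) holds, and Lemma 5 with Markov's inequality gives the guarantee. The cost is $2T\min\{N,b'\}=O(Km)$. ∎

**Remark 3.** With gradient access, mean-square smoothness $\bar L$ and variance $\sigma^2$, SPIDER [5] uses $O(\bar L\Delta\sigma\epsilon^{-3}+\sigma^2\epsilon^{-2})$ gradients. Theorem 1(i) has the same form with $\bar L=\tau$ and $\sigma^2=\tau B$, although each query returns a single number.

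## IV. Matching Lower Bound

### A. Hard Instances

We reuse the letter $n$ for the dimension of the hard instance. Set

$$\lambda=\frac{4608\,\epsilon^2}{\Delta},\qquad n=\Big\lfloor\frac{\tau}{2\lambda}\Big\rfloor.$$

Assume $d\ge K$ and $\epsilon^2\le c_0L\Delta$. Taking $c_0$ small ensures that $\lambda\le L/2$, that $cK\le n\le d$, and that $n$ exceeds any required universal constant. The functions below depend only on the first $n$ coordinates, so we treat $x$ as a point of $\mathbb R^n$.

For $1\le M\le N$, form $M$ groups of $\lfloor N/M\rfloor$ agents. These contain a fraction $\phi\ge1/2$ of all agents. Draw $g_1,\dots,g_M$ independently and uniformly from the unit sphere of $\mathbb R^n$, and put

$$u=M^{-1/2}\sum_{k=1}^Mg_k,\qquad\sigma=\frac{16\epsilon\sqrt M}{\phi}\le32\epsilon\sqrt M.$$

Every agent in group $k$ holds

$$f_i(x)=\frac\lambda2\|x\|^2+B\,\ell\Big(\frac{\sigma\langle g_k,x\rangle}{B}\Big).\tag{20}$$

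The remaining agents hold $\lambda\|x\|^2/2$. We use either the *linear* loss $\ell(t)=1-t/2$ or, when $M\le n$, the *logistic* loss $\ell(t)=\log(1+e^{-t})$. Both satisfy $\ell(0)\le1$, $\ell'(0)=-1/2$, $|\ell'|\le1$ and $0\le\ell''\le1/4$.

Let $\mathcal E$ be the event that $1/2\le\|u\|\le2$ and, in the logistic case, $\|\sum_kg_kg_k^\top\|_2\le36$.

For large $n$ we have $\Pr(\mathcal E)\ge0.9$. Indeed, $\|u\|^2$ has mean $1$ and variance at most $2/n$. For the matrix bound, obtain the $g_k$ by normalizing the rows of a standard Gaussian $M\times n$ matrix. With probability tending to one, uniformly in $M\le n$, this matrix has spectral norm at most $3\sqrt n$ and all its rows have norm at least $\sqrt n/2$ [20].

**Lemma 6.** On $\mathcal E$, the instance satisfies $F(0)\le B$ and $F(0)-F^\star\le\Delta$. For every algorithm making $Q\le nM/10^4$ queries,

$$\Pr\big(\mathcal E\text{ and }\|\nabla F(\hat x)\|\le\epsilon\big)\le0.2.$$

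*Proof.* Clearly $F(0)\le B$ and $\nabla F(0)=-8\epsilon u$. On $\mathcal E$,

$$\lambda I\preceq\nabla^2F\preceq\Big(\lambda+\frac{36\phi\sigma^2}{4MB}\Big)I\preceq2\lambda I.$$

Strong convexity bounds the initial gap by $128\epsilon^2/\lambda\le\Delta$.

We can also write $\nabla F(x)=Dx-8\epsilon u$ with $\lambda I\preceq D\preceq2\lambda I$. If $\|\nabla F(x)\|\le\epsilon$, then $2\lambda\|x\|\ge3\epsilon$. The unit vector $w=x/\|x\|$ then satisfies $8\epsilon\langle w,u\rangle\ge\lambda\|x\|-\epsilon$, so

$$\langle w,u\rangle\ge1/16.\tag{21}$$

We bound the probability of (21) without conditioning on $\mathcal E$. Fix the algorithm's random seed. Answer a query to group $k$ at $x$ by revealing $\langle g_k,x\rangle$, which determines the function value. After orthogonalization, the informative queries to each group are orthonormal vectors.

Let $\hat g_k$ be the projection of $g_k$ onto the span of the $Q_k$ informative queries to its group. By induction on the queries, the residuals $g_k-\hat g_k$ are conditionally independent given the transcript. Each is rotationally invariant in a subspace of dimension $n-Q_k$ and has norm at most one.

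Consequently, a new answer has conditional mean zero. Its conditional second moment is at most $2/n$ while $Q_k\le n/2$. At most $2Q/n$ groups ever exceed $n/2$ queries, and each has $\|\hat g_k\|^2\le1$. Hence $\mathbb E\sum_k\|\hat g_k\|^2\le4Q/n$.

The vector $\hat u=M^{-1/2}\sum_k\hat g_k$ is a martingale in the query index, so

$$\mathbb E\|\hat u\|^2=\frac1M\,\mathbb E\sum_k\|\hat g_k\|^2\le\frac{4Q}{nM}.$$

For any unit vector $w$ determined by the transcript,

$$\mathbb E\langle w,u\rangle^2\le\mathbb E\|\hat u\|^2+\frac1M\sum_k\mathbb E\langle w,g_k-\hat g_k\rangle^2\le\frac{6Q}{nM}+\frac2n.$$

By Markov's inequality, (21) has probability at most $256(6\cdot10^{-4}+2/n)\le0.2$. ∎

### B. Optimality and Discussion

**Theorem 2.** There is a universal $c_0>0$ with the following property. Let $N\ge1$, $\zeta\in[0,\infty]$, $L\le\tau$, $\Delta\le B$, $\epsilon^2\le c_0L\Delta$ and $d\ge K$. Then the minimax number of queries under Assumptions 1–3 is

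$$\Theta\big(\min\{Km,\;KR+R^2\}\big).$$

The same holds on the subclass satisfying (5), and on its subclass of convex losses.

*Proof.* Theorem 1 gives the upper bound. For the lower bound, note that $R^2/K=B/\Delta$. With a small universal $c_1>0$, choose

$$M=\max\Big\{1,\;\big\lfloor c_1\min\{m,\max\{R,B/\Delta\}\}\big\rfloor\Big\}.$$

Then $nM=\Omega(\min\{Km,KR+R^2\})$. We check that, on $\mathcal E$, a suitable convex instance (20) satisfies (5) and Assumption 3.

If $M=1$, all agents hold the same function. If $M\ge2$, then $M\le2c_1\zeta^2/\epsilon^2$, and the variance of the local gradients is at most $\sigma^2\le1024\epsilon^2M\le\zeta^2$. Thus Assumption 3 holds.

If $M\le B/\Delta$, use the linear loss and $H=\lambda I_n$. The losses are nonnegative, since for every agent in a group

$$\min f_i=B-\frac{\sigma^2}{8\lambda}\ge B-\frac{M\Delta}{36}\ge0.$$

If $M>B/\Delta$, then $R>B/\Delta=R^2/K$. Hence $R<K$ and $M\le c_1R\le n$. Also $M\le c_1LB/\epsilon^2$. Use the logistic loss, which is nonnegative, and take

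$$H=\lambda I_n+\frac{\sigma^2}{4B}\sum_kg_kg_k^\top.$$

This matrix bounds every local Hessian. On $\mathcal E$, for small $c_1$,

$$\operatorname{tr}H\le\frac\tau2+\frac{256\epsilon^2M^2}{B}\le\tau,\qquad\|H\|_2\le\frac L2+\frac{9216\epsilon^2M}{B}\le L.$$

By Lemmas 1 and 6, the instance belongs to the class on $\mathcal E$. For a valid algorithm, $\mathcal E$ and success therefore occur together with probability at least $0.9\cdot\frac23>0.2$. Lemma 6 forces more than $nM/10^4$ queries. ∎

**Remark 4.** The same proof shows why both structural hypotheses are needed.

- Suppose that each agent may have its own matrix in (5), and take $B=\Delta$. The logistic instance can use $\lambda I_n+\sigma^2g_kg_k^\top/(4B)$ for group $k$. This permits $M$ of order $m$ and gives the lower bound $\Omega(Km)$.
- Suppose that the common matrix is kept, but nonnegativity and (4) are dropped. The linear instance then permits $M$ of order $\min\{N,1+\zeta^2/\epsilon^2\}$ and gives $\Omega(KM)$.

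For fixed $\zeta>0$ and sufficiently many agents, both bounds are at least of order $\epsilon^{-4}$.

**Remark 5.** Under the conditions of Theorem 2, take $B=\Delta$, $L=\tau$ and $\zeta=\infty$. The complexity is then $\Theta(K\min\{N,\sqrt K\})$. With at most $\sqrt K$ agents, letting all agents evaluate one shared Rademacher direction is optimal. Any method with two queries per agent per iteration, including ZO-MGT [1] with any momentum factor, then needs $\Omega(K)$ iterations in the worst case. Beyond $\sqrt K$ agents, the optimal total cost stops growing.

## V. Conclusion

For nonnegative losses with a shared but unknown curvature bound, ZO variance reduction attains the rate $\epsilon^{-3}$ with no dependence on the dimension or the number of agents. Together with plain averaging, ZO-LST attains the minimax query complexity up to constants when $\epsilon^2\le c_0L\Delta$ and $d\ge\tau\Delta/\epsilon^2$.

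The analysis assumes exact function values and counts total queries. The updates are signed Rademacher steps, but the probes use real combinations of the pool directions. It remains open whether the learning can be shared evenly among the agents to give a matching bound on parallel time, and how much noise in the function values the rate can tolerate.
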